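# Worst-case efficiency of Bayesian envelope quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian envelope quantile regression is designed to be more efficient than its standard counterpart. We show that the gain cannot hold uniformly, even when the model is correct and the envelope dimension $u$ is known. For a fixed number $p\ge3$ of predictors and $1\le u<p$, the worst-case standardized squared error of the posterior mean over compact parameter sets is of order $\min(u,p-u)\,p\log(n)/n$ in probability, against $p/n$ for the standard model. The constant is determined within a factor of two, and exactly when $u=1$ or $p-1$. When $p$ and $u$ grow suitably and the subspace and covariance priors are isotropic, the loss relative to ordinary quantile regression is polynomial in $n$. For fixed $2\le u<p$, no change to those two priors alone restores uniform root-$n$ contraction for the slope and covariance jointly. A bounded Jeffreys-type factor does restore it in fixed dimension, and it preserves the pointwise efficiency of the estimator.

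**Key words and phrases:** Envelope model; Inverse Wishart prior; Jeffreys prior; Lower bound; Quantile regression.

## 1. Introduction

Envelope models [4, 3] improve efficiency by setting aside variation that is immaterial to a regression. They were extended to quantile regression in [5], and Bayesian formulations have been developed in [7, 2]. Lee, Chakraborty and Su [10] introduced Bayesian envelope quantile regression (BEQR), with a matrix normal prior for the subspace and inverse Wishart priors for the material and immaterial covariances. They proved posterior propriety and Harris ergodicity. In their main simulation, the BEQR has a smaller mean squared error than the standard Bayesian quantile regression (BQR) in every coordinate and at every sample size.

It is natural to ask whether this can become a guarantee. The efficiency theorems in [4, 3, 5] concern frequentist estimators at a fixed parameter value. The recent Bayesian theory in [8] concerns a Laplace approximation near a fixed true subspace. We know of no earlier bound on the worst-case error of a Bayesian envelope estimator.

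In this article, we show that no such guarantee exists, and we measure the failure. When eigenvalues of the predictor covariance are tied or nearly tied, the posterior can discard a material direction whose effect is highly significant. Theorem 1 bounds the resulting loss from both sides. Theorem 2 shows that, for $u\ge2$, retuning the subspace and covariance priors cannot give uniform root-$n$ contraction. Theorem 3 gives a prior that does. Theorem 4 shows that the loss can be polynomial in growing dimension.

Several general ideas are borrowed. Watanabe [16] showed that singularities inflate marginal likelihoods and that the Jeffreys prior counteracts this. True parameters near a singularity were studied for layered models in [17]. The tendency of the inverse Wishart prior to separate eigenvalues is discussed in [1], and the use of prior mass ratios to obtain contraction rates follows [6]. Unbounded worst-case risk is familiar for consistent model selection [18, 11], whereas here the dimension is known and no selection is performed. A polynomially suboptimal posterior mean on a high-dimensional ellipsoid appears in [12]. Our main new tool is a two-sided volume estimate for the envelope model that is uniform over all configurations of eigenvalues and slopes.

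## 2. A review of the BEQR model

Fix $\tau\in(0,1)$, and let $\rho_\tau(x)=x(\tau-1_{\{x<0\}})$ and $q=p-u$. The observations are $n$ independent copies of
$$
Y=\alpha+\beta^TX+\sigma\epsilon,\qquad X\sim N_p(\mu,\Sigma),\tag{2.1}
$$
where $\epsilon$ is independent of $X$ and has density $\tau(1-\tau)e^{-\rho_\tau(\epsilon)}$. The envelope structure requires a $u$-dimensional subspace $V$ with $\beta\in V$ and $\Sigma V=V$. With orthonormal bases $\Gamma_1$ of $V$ and $\Gamma_2$ of $V^\perp$, chosen measurably,
$$
\beta=\Gamma_1\eta,\qquad \Sigma=\Gamma_1\Omega_1\Gamma_1^T+\Gamma_2\Omega_2\Gamma_2^T .
$$
We write $\theta=(V,\beta,\Sigma)$, and $P_V$ for the projection onto $V$. The envelope is the smallest $\Sigma$-invariant subspace containing $\beta$. In all our counterexamples, its dimension is exactly $u$.

As in [10], $\alpha$ and $\mu$ have flat priors. (Centering $X$ in (2.1), as is done there, is a change of variables with unit Jacobian.) Given $(V,\Sigma)$,
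$$
\sigma\sim \mathrm{IG}(a,b),\qquad \eta\mid\sigma\sim N_u(\Gamma_1^Te,\ \sigma\gamma^2M^{-1}),\qquad \gamma^2=2/\{\tau(1-\tau)\}.\tag{2.2}
$$
Let $G$ denote the prior of $(V,\Sigma)$, always assumed proper. In [10], $V$ is the column space of $(I_u,A^T)^T$, where $A$ is matrix normal, and $\Omega_1,\Omega_2$ are independent inverse Wishart matrices. The BQR is the case $u=p$.

## 3. Efficiency in fixed dimension

### 3.1 Formulation

Call $G$ *regular* if it has a density with respect to $\mathrm{Haar}(dV)\,d\Omega_1d\Omega_2$ that is bounded on compact sets, and is continuous and positive for $V$ in some open dense set $\mathcal U$. The Haar measure has density proportional to $\det(I+A^TA)^{-p/2}$. Hence the prior of [10] is regular for all proper choices of its hyperparameters, with $\mathcal U$ the set of subspaces represented by some $A$. Replacing the matrix normal prior by the Haar prior also gives a regular prior.

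The data follow (2.1) with fixed $(\alpha_0,\mu_0,\sigma_0)$ and parameter $\theta_n=(V_n,\beta_n,\Sigma_n)$. A *compact sequence* is a sequence $\theta_n$ that stays in a compact subset of $\{\theta:V\in\mathcal U,\ \Sigma>0\}$. For the posterior mean $\hat\beta$, define the standardized loss
$$
T_n=\frac{n\tau(1-\tau)}{\sigma_0^2}(\hat\beta-\beta_n)^T\Sigma_n(\hat\beta-\beta_n).
$$
For the BQR, $T_n$ converges in distribution to $\chi^2_p$ along every compact sequence (see S1). We write $\Pi_n$ for the posterior and put
$$
d(\theta,\theta')=\max(\|\beta-\beta'\|,\|\Sigma-\Sigma'\|_F).
$$
All proofs are in the Supplementary Material.

### 3.2 Lower and upper bounds

With $m=\min(u,q)$, let
$$
D_-=\max_{1\le j\le m}j(p+2-4j),\qquad D_+=\max_{1\le j\le m}j(p-2j).
$$

**Theorem 1.** *Let $p\ge3$ and $1\le u<p$, and let $G$ be regular.*

*(i) If $D>D_+$, then $P(T_n>D\log n)\to0$ along every compact sequence.*

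*(ii) If $0<D<D_-$, then $P(T_n>D\log n)\to1$ along some compact sequence with envelope dimension $u$. Along this sequence, there is a fixed unit vector $v_1$ in the true envelope such that $\Pi_n(\|P_Vv_1\|>\varepsilon)\to0$ in probability for all $\varepsilon>0$. Every equal-tailed credible interval for $v_1^T\beta$ of fixed level has coverage tending to zero.*

**Remark 1.** Replacing $j$ by $\lceil j/2\rceil$ shows that $D_+\le2D_-$. Taking $j=\lceil m/2\rceil$ gives $mp/12\le D_+\le mp$. Both constants equal $p-2$ when $m=1$, and their ratio tends to one as $m/p\to0$.

**Remark 2.** The loss comes from integration. The invariant subspaces that split a multiple eigenvalue form a continuous family, and each dimension of that family multiplies the marginal likelihood by about $\sqrt n$. The inverse Wishart priors penalize ties within $\Omega_1$ and within $\Omega_2$, but not ties between them.

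### 3.3 Modified priors

Remark 2 suggests changing the covariance prior. The next result shows that this is not enough, even if the new prior depends on $n$.

**Theorem 2.** *Let $2\le u<p$, retain (2.2), and let $G_n$ be arbitrary proper priors on $(V,\Sigma)$. For any open dense $\mathcal U$, there are $\varepsilon>0$ and a compact sequence with envelope dimension $u$ along which*
$$
\Pi_n\{d(\theta,\theta_n)\le\varepsilon\sqrt{\log (n)/n}\}\to0\quad\text{in probability.}
$$

A remedy must therefore also change (2.2). Define
$$
J(\theta)=\det\{\eta\eta^T\otimes I_q+(\Omega_1\otimes I_q-I_u\otimes\Omega_2)^2\}^{1/2}.
$$
This does not depend on the choice of bases. Up to a constant, it is the volume element of the map $\theta\mapsto(\beta,\Sigma)$, so it is comparable to the Jeffreys density on compact sets.

**Theorem 3.** *Let $1\le u<p$ and let $G$ be regular. Multiply the prior by $\min(1,J)$, and let $\Pi_n^J$ and $\hat\beta^J$ be the resulting posterior and posterior mean.*

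*(i) Along every compact sequence, $\hat\beta^J-\beta_n=O_P(n^{-1/2})$, and $\Pi_n^J\{d(\theta,\theta_n)>K_n/\sqrt n\}\to0$ in probability whenever $K_n\to\infty$.*

*(ii) At each fixed $\theta_0$ with $V_0\in\mathcal U$ and envelope dimension $u$, $\hat\beta^J-\hat\beta=o_P(n^{-1/2})$.*

The weight is bounded, so $\hat\beta^J$ can be computed by reweighting draws from the original posterior.

## 4. Efficiency in growing dimension

We now let $p$ and $u$ depend on $n$, and assume the following.

1. The constants $a,b$ are fixed, the entries of $e$ are bounded, and the eigenvalues of $M$ are bounded away from zero and infinity.
2. Both inverse Wishart priors have scale matrix $\psi I$, with $\psi>0$ fixed, and degrees of freedom $\nu_1,\nu_2=O(p)$.
3. Either $A$ has independent $N(0,\kappa)$ entries, with $\kappa$ fixed, or $V$ has the Haar prior.

Let $V_n$ be spanned by the first $u$ coordinates, so that $A=0$, and set
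$$
\Sigma_n=\operatorname{diag}\Big(2+\frac1u,2+\frac2u,\dots,3,\,1,\dots,1\Big),\qquad \beta_n=\sqrt{p/n}\,(1_u^T,0_q^T)^T .
$$

**Theorem 4.** *Suppose that $p\ge\sqrt n$, $u\to\infty$ and $u^2p/n\to0$. Under assumptions 1–3 and these parameters, $\hat\beta^T\beta_n=o_P(\|\beta_n\|^2)$. Consequently,*
$$
\|\hat\beta-\beta_n\|^2\ge\{1-o_P(1)\}\,up/n,
$$
*whereas the ordinary quantile regression estimator has squared error $O_P(p/n)$.*

In this example, ordinary quantile regression has vanishing relative error, while the BEQR is asymptotically no better than the estimate zero.

## 5. Illustrations

Let $u=1$, and let $\Sigma$ have eigenvalues $(2,1,\dots,1)$, with generic eigenvectors and $\beta$ along the leading one. Suppose the population Wald statistic for that direction is $t\log n$. The calculation in S3 shows that the posterior odds of an immaterial direction against the material one are
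$$
n^{(p-2-t)/2+o_P(1)}.
$$
The BEQR therefore misses the effect for every $t<p-2$, although the standard test detects it with probability tending to one for every $t>0$.

For the dimensions simulated in [10], $p=10$ and $u=2$, we have $(D_-,D_+)=(8,12)$. For $p=100$ and $u=5$, the constants are $(410,450)$. In Theorem 4, the choice $p=\lceil\sqrt n\rceil$ and $u=\lfloor n^{1/4}/\log n\rfloor$ gives a squared error of order at least $n^{-1/4}/\log n$, against $n^{-1/2}$.

## 6. Discussion

Our results concern the exact posterior at parameters that vary with $n$. They are compatible with gains at a fixed parameter, which Theorem 3 retains. Several questions remain. We have not closed the gap between $D_-$ and $D_+$ for $2\le u\le p-2$. Theorem 3 matches the rate of the BQR, but does not assert dominance, and it is proved only in fixed dimension. Finally, we have not treated censored responses.

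## Supplementary Material

Write $r=n^{-1/2}$ and $R=r\sqrt{\log n}$. Positive constants $c,C$ may change from line to line. Because of the flat priors, translating the data does not change the posterior of $\theta$, so we take $\alpha_0=0$ and $\mu_0=0$. In fixed dimension, by passing to subsequences, we may assume that $(\beta_n,\Sigma_n)$ converges.

### S1. The integrated likelihood

After integrating out $\mu$, the log-likelihood is
$$
-n\log\sigma-\sum_i\rho_\tau\Big(\frac{Y_i-\alpha-\beta^TX_i}{\sigma}\Big)-\frac{n-1}2\log\det\Sigma-\frac12\operatorname{tr}(\Sigma^{-1}W),
$$
where $W=\sum_i(X_i-\bar X)(X_i-\bar X)^T$. Let $L_n$ be the corresponding likelihood ratio against the truth. Let $\pi(\sigma,\beta\mid V)$ be the density in (2.2), and put
$$
\Lambda_n(\theta)=n\iint L_n\,\pi(\sigma,\beta\mid V)\,d\alpha\,d\sigma .
$$
Then $d\Pi_n\propto\Lambda_n\,d\beta\,dG$, where $d\beta$ is Lebesgue measure on $V$. Let $\mathcal B(t)=\{\theta:d(\theta,\theta_n)\le t\}$ and
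$$
Q_n(\theta)=\frac{\tau(1-\tau)}{\sigma_0^2}(\beta-\beta_n)^T\Sigma_n(\beta-\beta_n)+\frac12\operatorname{tr}\{(\Sigma_n^{-1}\Sigma-I)^2\}.
$$

**Lemma 1.** *(a) For fixed $K$, $\log\Lambda_n=-nQ_n/2+o_P(\log n)$ uniformly on $\mathcal B(KR)$.*

*(b) Uniformly, $\log\Lambda_n\ge-O_P(1)$ on $\mathcal B(r)$, and $\log\Lambda_n\le O_P(1)-d(\theta,\theta_n)/r$ on $\mathcal B(KR)$.*

*(c) For each $N$, there is $K$ such that $\int_{\mathcal B(KR)^c}(1+\|\beta\|^2)\Lambda_n\,d\beta\,dG=O_P(n^{-N})$.*

*Proof.* As in [13], the log-likelihood is concave in $\phi=(1/\sigma,\alpha/\sigma,\beta/\sigma,\Sigma^{-1})$. For $\delta\in\{r,R\}$ and fixed $h$,
$$
\log L_n(\phi_n+\delta h)=\delta h^TS_n-n\delta^2\{h^THh/2+o_P(1)\},\tag{S1}
$$
where $S_n=O_P(\sqrt n)$ is the score and $H$ is the limiting information. Indeed, the expected log-likelihood is twice continuously differentiable. The remainder after the linear term has variance $o(n\delta^2)$, because $\rho_\tau$ is Lipschitz and is linear on each half-line.

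Random concave functions that converge pointwise in probability to a nonrandom limit converge uniformly on compact sets [14]. Thus (S1) is uniform for bounded $h$. In the original coordinates, the information form is
$$
Q_n+\{\tau(1-\tau)\alpha^2+(\sigma-\sigma_0)^2\}/\sigma_0^2 .
$$

Put $d'=|\alpha|+|\sigma-\sigma_0|+d(\theta,\theta_n)$, which is comparable to $\|\phi-\phi_n\|$ near the truth. Taking $\delta=r$ gives $\log L_n=O_P(1)$ for $d'\le3r$. Concavity along rays then gives $\log L_n\le O_P(1)-d'/r$ in a fixed neighborhood of the truth.

Taking $\delta=R$, concavity shows that, for large $K'$, $L_n\le n^{-2N}$ on all of $\{d'>K'R\}$ with probability tending to one. Jensen's inequality, together with maximization of the Gaussian factor, gives
$$
L_n^{2/n}\le O_P(1)\,\sigma^{-2}\exp\{-2\rho_\tau(\bar Y-\alpha-\beta^T\bar X)/\sigma\}.\tag{S2}
$$
The integral of the right side over $\alpha$ is $O_P(1)\sigma^{-1}$. Writing $L_n=L_n^{1-2/n}L_n^{2/n}$, we see that $\{d'>K'R\}$ contributes at most
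$$
O_P(n^{-N})\int\sigma^{-1}\pi(\sigma,\beta\mid V)\,d\sigma
$$
to $\Lambda_n$. The last integral is bounded, and is integrable against $(1+\|\beta\|^2)d\beta$, both uniformly in $V$. This proves (c).

On $\{d'\le K'R\}$, $\pi$ is bounded above and below. Integrating the local estimates over $(\alpha,\sigma)$, with $N$ and $K'$ large, proves (a) and (b). ∎

When $u=p$, the prior has a positive continuous Lebesgue density. Expansion (S1) with $\delta=r$ and the dominating bounds above show that the posterior mean has the efficient normal limit. Hence $T_n$ converges to $\chi_p^2$ for the BQR.

### S2. Volumes of neighborhoods

Let $\nu=d\beta\,\mathrm{Haar}(dV)\,d\Omega_1d\Omega_2$, and let $k=u+u(u+1)/2+q(q+1)/2$ be the dimension of the fiber over $V$. In this section, $\mathcal B(t)$ is centered at an arbitrary $\theta_0$, and $t<\min\{1,\lambda_{\min}(\Sigma_0)\}$. Choose an orthonormal basis in which $\Sigma_0=\operatorname{diag}(\lambda_i)$ and $V_0$ is the coordinate subspace with index set $I_0$.

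For each index set $I$ of size $u$, let $\mathcal G_I$ consist of the $\theta$ with
$$
V=\Big\{x:x_l=\sum_{i\in I}b_{li}x_i\ \text{ for } l\notin I\Big\},\qquad |b_{li}|\le1.
$$
These sets cover the parameter space: choose a largest minor of a basis of $V$ and apply Cramer's rule. On each, the Haar density of $(b_{li})$ is bounded above and below. Define
$$
w_{il}=\frac t{t+|\lambda_i-\lambda_l|},\qquad h_l=1+\frac1t\max_{1\le i\le p}w_{il}|\beta_{0i}|,\qquad F_I(t)=\prod_{l\notin I}\Big(h_l^{-1}\prod_{i\in I}w_{il}\Big).
$$
From the definition, $F_I(xt)\le x^{uq+q}F_I(t)$ for $x\ge1$.

**Lemma 2.** *The following hold with constants depending only on $p$, $\varepsilon$ and an upper bound for $\|\Sigma_0\|$.*

*(a) $\nu\{\mathcal B(t)\cap\mathcal G_I\}\le Ct^kF_I(t)$. On this set, $|b_{li}|\le Cw_{il}$ and $J\le Ct^{uq}/F_I(t)$.*

*(b) For small $\varepsilon>0$, $\mathcal B(t)\cap\mathcal G_{I_0}$ has a subset of measure at least $ct^kF_{I_0}(t)$ on which $|b_{li}|\le\varepsilon$ and $J\ge ct^{uq}/F_{I_0}(t)$.*

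*(c) If $\mathcal B(t)\cap\mathcal G_I\neq\emptyset$, then $F_I(t)\le Ct^{-D_+}F_{I_0}(t)$.*

*Proof. Step 1: the upper bound on volume.* List the coordinates in $I$ first, and put $B=(b_{li})$. Then $U_1=(I_u,B^T)^T$ and $U_2=(-B,I_q)^T$ are bases of $V$ and $V^\perp$, with singular values in $[1,C]$. On $\mathcal B(t)\cap\mathcal G_I$, the identities $U_2^T\Sigma U_1=0$ and $U_2^T\beta=0$ give constraints that are linear in $B$:
$$
|(\lambda_l-\lambda_i)b_{li}|\le Ct,\qquad \Big|\beta_{0l}-\sum_{i\in I}b_{li}\beta_{0i}\Big|\le Ct.\tag{S3}
$$
Hence $|b_{li}|\le Cw_{il}$, and $|\beta_{0j}|\le C(t+\max_{i\in I}w_{ij}|\beta_{0i}|)$ for $j\notin I$. The triangle inequality gives $w_{ij}w_{jl}\le w_{il}$. Therefore, if the set is nonempty,
$$
h_l\le C\Big(1+t^{-1}\max_{i\in I}w_{il}|\beta_{0i}|\Big)\qquad\text{for all }1\le l\le p.\tag{S4}
$$
By (S3), row $l$ of $B$ lies in the intersection of a box and a slab. Integrate first over the coordinate attaining the maximum in (S4). This bounds the volume available to the row by $Ch_l^{-1}\prod_{i\in I}w_{il}$. Each fiber has volume at most $Ct^k$, which proves the volume bound in (a).

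*Step 2: the size of $J$.* We have $\Sigma U_1=U_1H_1$ for a matrix $H_1$ similar to $\Omega_1$. The rows in $I$ show that $H_1=\operatorname{diag}(\lambda_i:i\in I)+O(t)$, and the same argument applies to $U_2$. By Gershgorin's theorem, including its count of eigenvalues in each component, the eigenvalues of $\Omega_1$ and $\Omega_2$ can be labeled $(\omega_i)_{i\in I}$ and $(\omega_l)_{l\notin I}$ so that $|\omega_j-\lambda_j|\le Ct$ for all $j$. In eigenbases,
$$
J^2=\prod_{l\notin I}\det\big[\operatorname{diag}\{(\omega_i-\omega_l)^2\}_{i\in I}+\eta\eta^T\big].
$$
Define $J_t$ by adding $t^2I_u$ inside each determinant. Then $J\le J_t$. Also, $J\ge cJ_t$ if all the gaps $|\omega_i-\omega_l|$ are at least a fixed multiple of $t$. With $z_l=\omega_l+t\sqrt{-1}$, the matrix determinant lemma gives
$$
J_t^2=\prod_{l\notin I}\Big[\{1+\|(\Sigma-z_lI)^{-1}\beta\|^2\}\prod_{i\in I}\{t^2+(\omega_i-\omega_l)^2\}\Big].
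$$
The matrices $E=\Sigma-z_lI$ and $E_0=\Sigma_0-(\lambda_l+t\sqrt{-1})I$ differ by $O(t)$, and their inverses have norm at most $1/t$. Thus $E^{-1}E_0$ and $E_0^{-1}E$ are bounded. Since $\|\beta-\beta_0\|\le t$,
$$
1+\|E^{-1}\beta\|\asymp1+\|E_0^{-1}\beta_0\|\asymp h_l .
$$
Moreover, $t+|\omega_i-\omega_l|\asymp t/w_{il}$. Hence $J_t\asymp t^{uq}/F_I(t)$, which completes (a).

*Step 3: the lower bound.* Take $I=I_0$, so that $\beta_{0l}=0$ for $l\notin I$. Restrict row $l$ by
$$
|b_{li}|\le\varepsilon w_{il},\qquad \Big|\sum_ib_{li}\beta_{0i}\Big|\le\varepsilon t.
$$
Under the uniform distribution on the box, the sum is symmetric, unimodal and bounded by $u\varepsilon th_l$. The second restriction therefore retains a fraction at least $1/(uh_l)$. The resulting set of matrices $B$ has volume at least $cF_{I_0}(t)$.

For small $\varepsilon$, the projection of $(\beta_0,\Sigma_0)$ onto the fiber over each such $V$ is within distance $t/2$ of $(\beta_0,\Sigma_0)$. Each fiber thus contributes volume at least $ct^k$.

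Along any line $\Sigma+xP_V$, the values of $x$ for which some $|\omega_i-\omega_l|<c't$ have measure at most $2uqc't$. For small $c'$, removing these points leaves volume at least $ct^k/2$ in the fiber. Step 2 now gives (b).

*Step 4: comparison of charts.* Let $j=|I_0\setminus I|\le m$. Match each $x\in I_0\setminus I$ with a distinct $y\in I\setminus I_0$. Cancellation gives
$$
\frac{F_I}{F_{I_0}}=\prod_{(x,y)}\Bigg[\frac{h_y}{h_x}\prod_{i\in I\cap I_0}\frac{w_{ix}}{w_{iy}}\prod_{l\notin I\cup I_0}\frac{w_{yl}}{w_{xl}}\Bigg].
$$
Each bracket contains $(u-j)+(q-j)=p-2j$ ratios of weights, each at most $C/t$.

Since $\beta_0$ vanishes outside $I_0$, the maximum in (S4) involves only $I\cap I_0$. If this intersection is empty, then $h_y/h_x\le C$. Otherwise, let $i\in I\cap I_0$ attain the maximum for $l=y$. Then $h_y\le C\max(1,w_{iy}/w_{ix})h_x$, so
$$
\frac{h_y}{h_x}\,\frac{w_{ix}}{w_{iy}}\le \frac Ct .
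$$
In either case, the bracket is at most $Ct^{-(p-2j)}$. Multiplying over the $j$ pairs proves (c). ∎

### S3. Proof of Theorem 1

*(i)* Choose $\varepsilon$ small enough that the density of $G$ is bounded below on the set in Lemma 2(b). By Lemma 1(b),
$$
\int\Lambda_n\,d\beta\,dG\ge e^{-O_P(1)}r^kF_{I_0}(r).\tag{S5}
$$
Because $F_{I_0}(r)\ge cr^{uq+q}$, Lemma 1(c) gives $K$ for which $\mathcal B(KR)^c$ contributes $O_P(n^{-2})$ to the posterior expectation of $1+\|\beta\|^2$. We may ignore that region.

Parts (a) and (c) of Lemma 2 give
$$
\nu\{\mathcal B(KR)\}\le n^{D_+/2+o(1)}r^kF_{I_0}(r).
$$
For $D_+<D'<D$, Lemma 1(a) and (S5) therefore yield
$$
\Pi_n\big[\mathcal B(KR)\cap\{nQ_n>D'\log n\}\big]\le n^{(D_+-D')/2+o_P(1)}.
$$
Since $nQ_n=O(\log n)$ on $\mathcal B(KR)$, Jensen's inequality gives $T_n\le\{D'+o_P(1)\}\log n$.

*(ii)* Choose $j\le m$ and $0<t<p+2-4j$ with $jt>D$. Choose an orthonormal basis $v_1,\dots,v_p$ all of whose $u$-dimensional coordinate subspaces lie in $\mathcal U$. This is possible because it imposes finitely many open dense conditions. In this basis, take $I_0=\{1,\dots,u\}$ and
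$$
\lambda_i=2+(i-1)r\log n,\qquad \beta_{ni}=\sigma_0R\Big\{\frac{t_i}{\tau(1-\tau)\lambda_i}\Big\}^{1/2}\qquad(i\le u),
$$
where $t_i=t$ for $i\le j$ and $t_i=p^2$ for $j<i\le u$. For $i>u$, set $\lambda_i=1$ and $\beta_{ni}=0$. This is a compact sequence with envelope dimension $u$.

Consider radii between $r$ and $KR$, and any center with covariance $\Sigma_n$ and slope $O(R)$. Then $h_l=n^{o(1)}$. The weight $w_{il}$ is $n^{o(1)}$ when $i$ and $l$ are both in $I_0$ or both outside it, and is $n^{-1/2+o(1)}$ otherwise. With $j_I=|I_0\setminus I|$, counting pairs gives
$$
F_I=n^{\{j_I(p-2j_I)-uq\}/2+o(1)}.
$$

On $\mathcal B(KR)\cap\mathcal G_I$, each $l\in I_0\setminus I$ satisfies $|b_{li}|\le CKR/(r\log n)\to0$ for all $i\in I$. Therefore, uniformly,
$$
\|P_Vv_l\|=o(1),\qquad \beta_l=\sum_{i\in I} b_{li}\beta_i=o(R).\tag{S6}
$$
By Lemmas 1(a) and 2(a), the unnormalized posterior mass of this set is at most
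$$
n^{\{E(I)-k-uq\}/2+o_P(1)},\qquad E(I)=j_I(p-2j_I)-\sum_{l\in I_0\setminus I}t_l.\tag{S7}
$$

If $I_0\setminus I$ contains an index above $j$, then $E(I)<0$. Otherwise, $E(I)=j_I(p-2j_I-t)$. The increments of this expression are $p+2-4j_I-t>0$ for $1\le j_I\le j$. Hence $E$ is maximized exactly when $I_0\setminus I=\{1,\dots,j\}$.

To see that the maximum in (S7) is attained, let $I^*=\{j+1,\dots,j+u\}$. Define $\theta^*$ by this coordinate subspace, the covariance $\Sigma_n$, and the slope $\beta_n$ with its first $j$ coordinates set to zero. On the ball of radius $r$ around $\theta^*$, we have $nQ_n=\{jt+o(1)\}\log n$. Lemmas 1(a) and 2(b) give this ball a mass of at least $n^{\{E(I^*)-k-uq\}/2-o_P(1)}$.

Thus (S6) holds for all $l\le j$ with posterior probability tending to one. Since $\|\beta\|=O(R)$ on $\mathcal B(KR)$, it follows that $\hat\beta_l=o_P(R)$ for $l\le j$. Hence $T_n\ge\{jt-o_P(1)\}\log n$. The remaining assertions follow from (S6) with $l=1$, because $\beta_{n1}\asymp R$. ∎

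### S4. Proof of Theorem 2

Use a basis as in S3(ii). Put
$$
\Sigma^0=\operatorname{diag}(1,1,3,4,\dots,p),\qquad \Sigma^1=\Sigma^0+Rv_1v_1^T,\qquad \bar\beta=\sum_{i=4}^{u+1}v_i .
$$
Let $v$ range over a short fixed arc of unit vectors around $v_1$ in $\operatorname{span}(v_1,v_2)$. Consider the following values of $(\beta,\Sigma)$:
$$
x_0=(\bar\beta+v+Rv_3,\Sigma^0),\quad x_1=(\bar\beta+v,\Sigma^0),\quad x_2=(\bar\beta+v,\Sigma^1),
$$
$$
y_0=(\bar\beta+Rv_1+Rv_2,\Sigma^1),\quad y_1=(\bar\beta,\Sigma^0).
$$
The segment $x_0x_1$ lies in the model with $V=\operatorname{span}(v,v_3,\dots,v_{u+1})$. The segments $x_1x_2$ and $y_0y_1$ lie in it with $V=\operatorname{span}(v_1,v_2,v_4,\dots,v_{u+1})$. These subspaces stay in a compact subset of $\mathcal U$.

Let $L\ge1$ be a large constant, let $N$ be a large integer, and put $\delta=R/(LN)$. For $x=(\beta,\Sigma)$, define
$$
\mathcal N(x)=\{\theta':\|\Sigma'-\Sigma\|_F\le\delta,\ \|\beta'-\beta\|\le L\delta\},\qquad f(x)=\int_{\mathcal N(x)}d\beta'\,dG_n .
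$$
By standard eigenvector perturbation, in each of these neighborhoods $\Sigma'$ has simple eigenvalues with eigenvectors $v_i'=v_i+O(\delta)$ for $i\ge3$. If the eigenvector of a simple eigenvalue is not orthogonal to $\beta'$, it belongs to $V'$. We use this fact to prove two inequalities.

First, $f(y_0)\le2^uf(x_2)$ for every $v$. In $\mathcal N(y_0)$, the first two eigenvalues are also simple. Their eigenvectors are $v_i'=v_i+O(1/N)$, and they span a plane within $O(\delta)$ of $\operatorname{span}(v_1,v_2)$. Thus $v_i'^T\beta'=R\{1+O(1/N)\}\ne0$ for $i=1,2$, and
$$
V'=\operatorname{span}(v_1',v_2',v_4',\dots,v_{u+1}').
$$
This subspace passes within $C_0\delta$ of $\bar\beta+v$, where $C_0$ depends only on $p$. For $L\ge2C_0$, the section of $\mathcal N(x_2)$ at $(V',\Sigma')$ contains a $u$-ball of radius $L\delta/2$. The section of $\mathcal N(y_0)$ has radius at most $L\delta$. This proves the inequality.

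Second, $f(x_0)\le CRf(y_1)$ for some $v$. In $\mathcal N(x_0)$, we have $v_3'^T\beta'=R\{1+O(1/N)\}$, so $V'$ contains $v_3',\dots,v_{u+1}'$. Its one remaining orthogonal direction is within $CR$ of $\pm v$. A given $(V',\Sigma')$ therefore contributes to $f(x_0)$ only for a set of $v$ of length at most $CR$. Such a $V'$ also passes within $C_0\delta$ of $\bar\beta$. Comparing sections as before and averaging over $v$ proves the inequality.

Fix this $v$, and divide each of the three segments into $N$ equal steps. If $f(x)=0$ at a grid point $x$, then $\Pi_n\{\mathcal N(x)\}=0$. Otherwise, the product of the $3N$ successive ratios is
$$
\frac{f(x_2)}{f(x_0)}\,\frac{f(y_1)}{f(y_0)}\ge \frac cR\ge n^{3/7}
$$
for large $n$. Some adjacent points $x,x'$ then satisfy $f(x')/f(x)\ge n^{1/(7N)}$.

Take $x$ as the truth. Both neighborhoods lie within $CR/N$ of $x$, so Lemma 1(a) gives
$$
\Pi_n\{\mathcal N(x)\}\le n^{-1/(7N)+C/N^2+o_P(1)}.
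$$
This tends to zero for large $N$.

Finally, perturb $\eta$ and $\Omega_1$ by at most $1/n$ to make the envelope dimension exactly $u$. Lemma 1(a) gives the same bound under the perturbed truth, and $\mathcal N(x)$ contains the ball of radius $\delta/2$ around it. ∎

### S5. Proof of Theorem 3

*(i)* On compact sets, $\min(1,J)\asymp J$. In parts (a) and (b) of Lemma 2, the factor $F_I$ in the volume cancels the factor $1/F_I$ in $J$. Hence, uniformly in $n$ and in small $t$,
$$
\int_{\mathcal B(t)}\min(1,J)\,d\beta\,dG\asymp t^{k+uq}.
$$
As in S3, Lemma 1(c) allows us to ignore $\mathcal B(KR)^c$. Split $\mathcal B(KR)$ into shells of width $r$. By Lemma 1(b),
$$
\int_{\mathcal B(KR)}n\,d(\theta,\theta_n)^2\,d\Pi_n^J\le O_P(1)\sum_{i\ge1}i^{k+uq+2}e^{-i}=O_P(1).
$$
Jensen's and Markov's inequalities give the two assertions.

*(ii)* If the envelope has dimension $u$, then $\Omega_1$ has simple eigenvalues and $\eta$ has no zero coordinate in its eigenbasis. The product formula for $J^2$ in S2 then gives $J(\theta_0)>0$.

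Also, $V_0$ is the only $u$-dimensional invariant subspace containing $\beta_0$. By compactness, $V\to V_0$ uniformly on $\mathcal B(KR)$. The two posteriors restricted to this set therefore have density ratio $1+o(1)$, uniformly. By the moment bound in (i), their means differ by $o_P(r)$. The complement is negligible for both. ∎

### S6. Proof of Theorem 4

Put $s=up/n=\|\beta_n\|^2$. The assumptions imply $su\to0$, $u\log n=o(p)$ and $q\sim p$. Statements involving the data hold with probability tending to one.

We use the fact that the singular values of an $N\times j$ standard Gaussian matrix lie within $\sqrt j+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ [15, Corollary 5.35].

*Step 1: the predictors.* Let $S=(W+\psi I)/n$ and $S_{ij}=\Gamma_i^TS\Gamma_j$. Then $\|S-\Sigma_n\|\le C\sqrt{p/n}$, and the spectrum of $S$ lies in $[1/2,4]$. Integrating out $\mu,\Omega_1,\Omega_2$ gives a factor proportional to $\prod_{i=1}^2(\det S_{ii})^{-(n-1+\nu_i)/2}$. Up to a constant independent of $V$, this equals
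$$
g(V)=(\det S_{11})^{(\nu_2-\nu_1)/2}\det(I-HH^T)^{(n-1+\nu_2)/2},\qquad H=S_{11}^{-1/2}S_{12}S_{22}^{-1/2}.
$$
The first factor is $e^{O(up)}$. The Schur complement formula gives $I-HH^T\ge I/8$, so $-\log\det(I-HH^T)\asymp\|S_{12}\|_F^2$.

Let $\Delta=\|(I-P_V)\Sigma_nP_V\|_F^2$. Since $\|S_{12}\|_F=\sqrt\Delta+O(\sqrt s)$, we obtain, for all $V$,
$$
-Cn\Delta-Cup\le\log g(V)\le-cn\Delta+Cup.\tag{S8}
$$

*Step 2: the responses.* Let $L^Y$ be the likelihood ratio of the responses given the predictors. Its logarithm is concave in $\phi=(1/\sigma,\alpha/\sigma,\beta/\sigma)$. Near the truth, uniformly in $p$,
$$
-E\log L^Y\asymp n\|\phi-\phi_n\|^2.
$$
This is because the expectation depends on $\beta$ only through $\|\Sigma_n^{1/2}(\beta-\beta_n)\|$, which reduces the claim to the model with one predictor.

The contraction inequality [9, Theorem 4.12] states that applying 1-Lipschitz functions vanishing at zero increases the expected absolute supremum of a Rademacher sum by at most a factor of two. With symmetrization and $E\|(Y,1,X)\|^2\le Cp$, it gives
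$$
E\sup_{\|\phi-\phi_n\|\le t}|\log L^Y-E\log L^Y|\le Ct\sqrt{np}.
$$
Take $t$ to be a large multiple of $\sqrt{p/n}$. Concavity shows that the unconstrained maximizer has error $O_P(\sqrt{p/n})$. Its slope is the ordinary quantile regression estimator, which proves the last assertion of the theorem.

Now take $t=K\sqrt s$. The fluctuation is $o_P(up)$, since $u\to\infty$. By concavity, $\log L^Y\le up$ everywhere, and $\log L^Y\le-cK^2up$ outside this ball.

Inequality (S2) also holds for $L^Y$, and the prior moments used after it are now at most polynomial in $n$. Moreover, for every $V$, the set
$$
\{|\alpha|,\ |\sigma-\sigma_0|,\ \|\beta\|\le\sqrt s,\ \ \beta\in V\}
$$
has prior mass at least $e^{-Cp-Cu\log n}$, and $\log L^Y\ge-Cup$ on it. Consequently, uniformly in $V$ and for every sufficiently large fixed $K$,
$$
e^{-Cup}\le\int L^Y\pi\le e^{Cup},\qquad \int_{\|\beta\|>K\sqrt s}\|\beta\|L^Y\pi\le e^{-cK^2up},\tag{S9}
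$$
where the integrals are over $(\alpha,\sigma,\beta)$.

*Step 3: the normalizing constant.* Under either prior, $V$ is the column space of $(Z_1^T,Z_2^T)^T$. Here $Z_2$ is a $q\times u$ standard Gaussian matrix, and $Z_1$ is either $\kappa^{-1/2}I_u$ or an independent standard Gaussian matrix. Let $P=P_V$, with leading $u\times u$ block $P_{11}$. Then
$$
\Delta\le4\operatorname{tr}P_{11}\le4\|Z_1\|_F^2/\lambda_{\min}(Z_2^TZ_2).
$$
The denominator is at least $p/2$ with prior probability tending to one. The event $\|Z_1\|_F^2\le Cu$ has prior probability at least $(c/\sqrt u)^{u^2}\ge e^{-up}$. On both events, $\Delta\le Cu/p\le Cs$, because $p^2\ge n$.

By (S8) and (S9), the normalizing constant is at least $e^{-Cup}$. We can therefore fix $K$ so that $\Pi_n(\Delta>Ks)\to0$ and
$$
\int_{\|\beta\|>K\sqrt s}\|\beta\|\,d\Pi_n\le e^{-up}.\tag{S10}
$$
Call a sequence of events *negligible* if its prior probability is eventually below $e^{-Nup}$ for every fixed $N$. By the same bounds, negligible sets of subspaces have posterior probability tending to zero.

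*Step 4: subspaces that capture the signal are negligible.* Fix $\delta>0$, and suppose that $\Delta\le Ks$ and $\|P\beta_n\|^2\ge\delta s$. Write $p_{il}$ for the entries of $P$. We have
$$
2\Delta=\sum_{i,l}(\lambda_i-\lambda_l)^2p_{il}^2 .
$$
Since $\sum_{i\ne l\le u}(i-l)^{-2}\le4u$, the Cauchy–Schwarz inequality gives
$$
\delta\le\frac1u\sum_{i,l\le u}p_{il}\le\frac{\operatorname{tr}P_{11}}u+\sqrt{8u\Delta}=\frac{\operatorname{tr}P_{11}}u+o(1).
$$
The eigenvalue gaps between the two blocks exceed one, so
$$
\operatorname{tr}(P_{11}-P_{11}^2)=\sum_{i\le u<l}p_{il}^2\le Ks.
$$
Every eigenvalue of $P_{11}$ is thus within $2Ks$ of zero or one, and at least $\delta u/2$ of them are near one. These eigenvalues are the squared cosines of the principal angles between $V$ and $V_n$. Hence $\|Z_2y\|^2\le4Ks\|Z_1y\|^2$ for all $y$ in a subspace of dimension at least $\delta u/2$.

Put $\zeta=\sqrt{su}\to0$. The event $\|Z_1\|_F^2>uq/\zeta$ is negligible: it is eventually empty under the matrix normal prior, and has probability at most $2^{u^2/2}e^{-uq/(4\zeta)}$ under the Haar prior. Outside it, at least $\delta u/2$ of the eigenvalues $x_i$ of $Z_2^TZ_2/q$ are at most $4K\zeta$.

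With $\Gamma_u(\cdot)$ the multivariate gamma function, the Wishart integral gives, for large $n$,
$$
E\exp\Big\{\frac q4\sum_{i=1}^u(x_i-\log x_i)\Big\}=q^{uq/4}\frac{\Gamma_u(q/4)}{\Gamma_u(q/2)}\le8^{uq/4}.
$$
The inequality holds because the digamma function exceeds $\log(q/8)$ on $[q/4-u/2,\infty)$. Every summand $x_i-\log x_i$ is positive. By Markov's inequality, the eigenvalue event has prior probability at most $8^{uq/4}(4K\zeta)^{\delta uq/8}$, and so is negligible.

We conclude that $\Pi_n(\|P_V\beta_n\|^2\ge\delta s)\to0$ in probability. Since $|\beta^T\beta_n|\le\|\beta\|\,\|P_V\beta_n\|$, (S10) yields
$$
|\hat\beta^T\beta_n|\le\{K\sqrt\delta+o_P(1)\}s .
$$
As $\delta$ is arbitrary, $\hat\beta^T\beta_n=o_P(s)$. Finally, $\|\hat\beta-\beta_n\|^2\ge s-2\hat\beta^T\beta_n$. ∎

## References

[1] Berger, J. O., Sun, D. and Song, C. (2020). Bayesian analysis of the covariance matrix of a multivariate normal distribution with a new class of priors. *Ann. Statist.*, **48**, 2381–2403.

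[2] Chakraborty, S. and Su, Z. (2024). A comprehensive Bayesian framework for envelope models. *J. Amer. Statist. Assoc.*, **119**, 2129–2139.

[3] Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *J. R. Stat. Soc. B*, **75**, 851–877.

[4] Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica*, **20**, 927–1010.

[5] Ding, S., Su, Z., Zhu, G. and Wang, L. (2021). Envelope quantile regression. *Statist. Sinica*, **31**, 79–106.

[6] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.*, **28**, 500–531.

[7] Khare, K., Pal, S. and Su, Z. (2017). A Bayesian approach for envelope models. *Ann. Statist.*, **45**, 196–222.

[8] Kim, S., Lee, K. and Park, Y. (2026). Laplace variational inference for Bayesian envelope models. arXiv:2603.00927.

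[9] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[10] Lee, M., Chakraborty, S. and Su, Z. (2022). A Bayesian approach to envelope quantile regression. *Statist. Sinica*, **32**, 2339–2357.

[11] Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics*, **142**, 201–211.

[12] Neykov, M. (2025). Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.

[13] Olsen, R. J. (1978). Note on the uniqueness of the maximum likelihood estimator for the Tobit model. *Econometrica*, **46**, 1211–1215.

[14] Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, **7**, 186–199.

[15] Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge University Press.

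[16] Watanabe, S. (2001). Algebraic information geometry for learning machines with singularities. *Advances in Neural Information Processing Systems*, **13**.

[17] Watanabe, S. and Amari, S. (2003). Learning coefficients of layered models when the true distribution mismatches the singularities. *Neural Computation*, **15**, 1013–1033.

[18] Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika*, **92**, 937–950.
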